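# Subdifferential characterization of lower regular functions: the sharp growth condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kecis and Thibault characterized $s$-lower regular functions on Banach spaces by a hypomonotonicity property whose coefficient grows linearly with the norms of the subgradients. We determine how fast this coefficient may grow. Locally on sublevel sets $\{f<\ell\}$ with $\ell$ finite, the characterization holds for growth of order $p$, in all Banach spaces, if and only if $p\le 1+s$. The restriction to finite $\ell$ can be dropped exactly when $p\le1$. For $p<1+s$ the Fréchet and Clarke subdifferentials of the functions concerned coincide on the sublevel set; this can fail when $p=1+s\le 2$. Finally, for an arbitrary error function of the subgradient norm and the distance, a Nagumo-type condition is necessary and sufficient for hypomonotonicity to imply lower regularity, again locally and below a finite level.

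**Keywords.** Subdifferential, lower regular function, primal lower nice function, hypomonotonicity, Nagumo condition

## 1 Introduction

Convexity of a lower semicontinuous function can be recognized from the monotonicity of its subdifferential. This is due to R.A. Poliquin [14] in $\mathbb R^n$ and to R. Correa, A. Jofré and L. Thibault [3] in infinite dimensions. Poliquin [15] obtained the analogous description of primal lower nice functions, with hypomonotonicity in place of monotonicity. A.B. Levy, R.A. Poliquin and L. Thibault [11] treated Hilbert spaces, and M. Ivanov and N. Zlateva [7, 8] studied the Banach setting and the role of the chosen subdifferential. See [18, Chapter 11] for a modern account and [6] for recent work.

I. Kecis and L. Thibault [9, Theorem 3.2] proved the following in an arbitrary Banach space, for $s>0$ and $p=1$. An inequality
$$f(y)\ge f(x)+\langle x^*,y-x\rangle-c(1+\|x^*\|)^p\|y-x\|^{1+s} \tag{1.1}$$
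holds near a point for all Clarke subgradients $x^*$ at $x$ if and only if an inequality
$$\langle x_1^*-x_2^*,x_1-x_2\rangle\ge-c'(1+\|x_1^*\|+\|x_2^*\|)^p\|x_1-x_2\|^{1+s} \tag{1.2}$$
holds near that point for all Clarke subgradients $x_i^*$ at $x_i$. In Asplund spaces their theorem also covers Fréchet and limiting subgradients.

Two other lines of work allow superlinear growth. In Hilbert spaces, M. Degiovanni, A. Marino and M. Tosques [4] developed the theory of $\varphi$-convex functions and $\varphi$-monotone subdifferentials. There the coefficient of $\|y-x\|^2$ may depend on the values of $f$ and on the subgradient norms, and quadratic growth ("order two") is singled out. The Hilbertian case $(p,s)=(2,1)$ belongs to that theory, and we claim no priority for it. The characterizations of prox-regularity in [16, 1, 17] require hypomonotonicity only near one reference subgradient, but they assume that it is a proximal or a Fréchet subgradient; see also [10]. Here no such assumption is made, and the estimates concern subgradients of all sizes.

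The aim of this paper is to find the exact range of validity of the theorem of Kecis and Thibault. We use any admissible subdifferential in the sense of Section 2, and we restrict the points in (1.1) and (1.2) to a sublevel set $\{f<\ell\}$.

- For $0\le p\le 1+s$ and finite $\ell$, (1.1) and (1.2) are locally equivalent in every Banach space. For $p\le1$ one may take $\ell=+\infty$, which recovers [9, Theorem 3.2]. Both ranges of $p$ are optimal for every $s>0$.
- For $p<1+s$ these properties do not depend on the subdifferential. For $1\le p<1+s$ they imply the linear-growth inequality of [9] with exponent $(1+s)/p$, locally below any lower level.
- If the error in (1.2) is $\Omega(M,r)r$, where $M$ is the larger subgradient norm and $r=\|x_1-x_2\|$, we give a necessary and sufficient condition on $\Omega$ for local lower regularity below finite levels. For $\Omega(M,r)=\Phi(M)r^s$ with $\Phi$ positive and nondecreasing, it reads
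$$\int_1^{\infty}\sup_{t>M}\Big(\frac{t}{\Phi(t)}\Big)^{1/s}dM=+\infty. \tag{1.3}$$

For $s=1$ and $\Phi(t)/t$ eventually nondecreasing, (1.3) is the condition $\int^\infty t\,dt/\Phi(t)=+\infty$ of M. Nagumo [13] for second order differential equations.

Section 2 fixes the notation and proves a variational lemma. Section 3 treats growth of order $p$, and Section 4 treats general error functions.

## 2 Preliminaries

Throughout, $X$ is a real Banach space with dual $X^*$, and $f:X\to\mathbb R\cup\{+\infty\}$. Closed and open balls are written $B[x,r]$ and $B(x,r)$, and $t_+:=\max\{t,0\}$. The space $X\times\mathbb R$ carries the maximum norm.

A vector $V$ belongs to the Clarke tangent cone $T^C(S,P)$ of a set $S$ at $P\in S$ when $\operatorname{dist}(P_n+\tau_nV,S)/\tau_n\to0$ for all $P_n\to P$ in $S$ and $\tau_n\downarrow0$. The Clarke subdifferential $\partial_Cf(x)$ consists of those $x^*$ for which $(x^*,-1)$ is nonpositive on $T^C(\operatorname{epi}f,(x,f(x)))$. The Fréchet subdifferential $\partial_Ff(x)$ consists of those $x^*$ with
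$$f(y)\ge f(x)+\langle x^*,y-x\rangle-o(\|y-x\|).$$
Consider sequences $x_n^*\in\partial_Ff(x_n)$ with $(x_n,f(x_n))\to(x,f(x))$. The weak* limits of $x_n^*$ form the limiting subdifferential $\partial_Lf(x)$. The weak* limits of $\tau_nx_n^*$ with $\tau_n\downarrow0$ form $\partial_L^\infty f(x)$. All these sets are empty when $f(x)=+\infty$. For lower semicontinuous $f$ on an Asplund space [12, Theorem 3.57],
$$\partial_Cf(x)=\overline{\rm co}^{\,*}\big(\partial_Lf(x)+\partial_L^\infty f(x)\big). \tag{2.1}$$

We treat several subdifferentials at once, in the axiomatic manner of [19]. Let $f$ be lower semicontinuous on an open set $U$. A mapping $\partial f:U\rightrightarrows X^*$ is *admissible* if $\partial_Ff\subset\partial f\subset\partial_Cf$ on $U$ and the following holds.

**(P)** If $k:X\to\mathbb R$ is convex and Lipschitz, $f+k$ has a finite local minimum at $w\in U$, and $\eta>0$, then there are $z,z'\in B(w,\eta)$, $z^*\in\partial f(z)$ and a convex subgradient $q^*$ of $k$ at $z'$ such that $|f(z)-f(w)|<\eta$ and $\|z^*+q^*\|<\eta$.

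By Clarke's sum rule [2], $\partial_Cf$ is admissible in every Banach space. By the fuzzy sum rule [12, Theorem 2.33] and (2.1), $\partial_Ff$ and $\partial_Lf$ are admissible in Asplund spaces.

**Lemma 2.1.** *Let $\partial f$ be admissible on $U$, and let $f$ be bounded below on $D=B[x,\rho]\subset U$. Let $k$ be convex and $L$-Lipschitz on $X$, with $\mu:=\inf_D(f+k)<+\infty$. Suppose that some minimizing sequence $(w_n)$ satisfies $\sup_n\|w_n-x\|<\rho$. Then there are $z_n\in D$, $z_n^*\in\partial f(z_n)$ and $\varepsilon_n\to0$ such that $(f+k)(z_n)\to\mu$, $\|z_n^*\|\le L+\varepsilon_n$, and*
$$\langle z_n^*,z_n-v\rangle\le k(v)-k(z_n)+\varepsilon_n\quad\text{for all }v\in D. \tag{2.2}$$

**Proof.** Choose positive $\eta_n\to0$ with $(f+k)(w_n)<\mu+\eta_n^2$. Ekeland's principle [5] gives $w_n'\in D$ with $\|w_n'-w_n\|\le\eta_n$ and $(f+k)(w_n')\le(f+k)(w_n)$ which minimizes $f+k_n$ over $D$, where $k_n:=k+\eta_n\|\cdot-w_n'\|$.

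For large $n$ we have $B(w_n',\eta_n)\subset D$. Apply (P) at $w_n'$ with $k_n$ and $\eta_n$, obtaining $z_n,z_n',z_n^*,q_n^*$. Then $(f+k)(z_n)\to\mu$, $\|q_n^*\|\le L+\eta_n$, and
$$\langle q_n^*,v-z_n'\rangle\le k(v)-k(z_n')+\eta_n\|v-z_n'\|.$$
Since $\|z_n-z_n'\|\le2\eta_n$, $\|z_n^*+q_n^*\|\le\eta_n$ and $D$ is bounded, the conclusion follows with $\varepsilon_n$ a constant multiple of $\eta_n$. $\square$

## 3 $(p,s)$-Lower regular functions

An *error function* is a function $\Omega:[0,+\infty)^2\to[0,+\infty)$ which is nondecreasing in each variable and satisfies $\lim_{r\downarrow0}\Omega(M,r)=0$ for every $M$. For $\ell\in\mathbb R\cup\{+\infty\}$, put $U_\ell:=\{x\in U:f(x)<\ell\}$.

**Definition 3.1.** Let $f$ be lower semicontinuous on an open set $U$, and let $\partial f$ be admissible. The function $f$ is *$\Omega$-lower regular on $U_\ell$* (for $\partial f$) if
$$f(y)\ge f(x)+\langle x^*,y-x\rangle-\Omega(\|x^*\|,\|y-x\|)\,\|y-x\|$$
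for all $x,y\in U_\ell$ and $x^*\in\partial f(x)$. The mapping $\partial f$ is *$\Omega$-hypomonotone on $U_\ell$* if
$$\langle x_1^*-x_2^*,x_1-x_2\rangle\ge-\Omega\big(\max\{\|x_1^*\|,\|x_2^*\|\},\|x_1-x_2\|\big)\,\|x_1-x_2\|$$
for all $x_i\in U_\ell$ and $x_i^*\in\partial f(x_i)$.

Such a property holds *near $\bar x$ below $\ell$*, where $f(\bar x)<\ell$, if it holds on $U_\ell$ for some open neighborhood $U$ of $\bar x$. The prefix $(p,s)$ replaces $\Omega$ when $\Omega(M,r)=c(1+M)^pr^s$ for some $c>0$. $\square$

**Remark 3.1.** The local notions of [9] correspond to $p=1$ and $\ell=+\infty$. If $f$ is $\Omega$-lower regular on $U_\ell$, adding two inequalities shows that $\partial f$ is $2\Omega$-hypomonotone there. Moreover $\partial f=\partial_Ff$ on $U_\ell$, since the Fréchet inequality at $x\in U_\ell$ is trivial for nearby $y$ with $f(y)\ge\ell$. $\square$

Superlinear growth produces new functions, already in the plane and at every level.

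**Proposition 3.1.** *Let $1<p\le2$. There is a lower semicontinuous $f:\mathbb R^2\to[0,+\infty]$ with $f(0)=0$ which is $(p,1)$-lower regular for $\partial_Ff$ on all of its domain, and which has the following properties for every $\ell>0$.*

*(a) For $\sigma>2/p-1$, it is not $(1,\sigma)$-lower regular near $0$ below $\ell$. In particular, it is not primal lower nice near $0$.*

*(b) If $p=2$, then $\partial_Cf$ is not $\Omega$-hypomonotone near $0$ below $\ell$ for any error function $\Omega$.*

**Proof.** Take a $C^2$ function $b\ge0$ supported in $[-1,1]$ with $b(0)=b'(0)=1$. For $n\ge1$, put $t_n:=2^{-n}$, $N_n:=\exp(e^n)$ and $I_n:=[N_n,N_{n+1})$. With $w(\mu):=\mu^{-p/2}/\log\mu$, define
$$\beta(t,\mu):=\mu^{p-2}w(\mu)^2\,b\Big(\frac{t-t_n}{w(\mu)}\Big)\quad\text{for }\mu\in I_n,$$
and $\beta(t,\mu):=0$ for $0\le\mu<N_1$. For $M\ge0$, set
$$\gamma(t,M):=\int_0^M\beta(t,\mu)\,d\mu,\qquad G(t,M):=\int_0^M(M-\mu)\beta(t,\mu)\,d\mu,$$
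$$\phi_M(t,y):=My-G(t,M),\qquad f:=\sup_{M\ge0}\phi_M.$$
Then $f$ is lower semicontinuous and nonnegative, and it vanishes for $y\le0$. From $|\beta_{tt}|\le\|b''\|_\infty\mu^{p-2}$ we get $|G_{tt}|\le cM^p$ for some constant $c$.

The function $G(t,\cdot)$ is convex on $[0,+\infty)$ with derivative $\gamma(t,\cdot)$, and $f(t,\cdot)$ is its conjugate. Let $(\xi,M)\in\partial_Ff(t,y)$. Then $M$ is a subgradient of $f(t,\cdot)$ at $y$. Hence either $M>0$ and $y=\gamma(t,M)$, or $M=0$ and $y\le0$.

In both cases $f=\phi_M$ along a $C^1$ graph through $(t,y)$, namely $t'\mapsto(t',\gamma(t',M))$ or $t'\mapsto(t',y)$. The Fréchet inequality along this graph gives $(\xi,M)=\nabla\phi_M(t,y)$. Since $f\ge\phi_M$ and $|G_{tt}|\le cM^p$, Taylor's formula shows that $f$ is $(p,1)$-lower regular. Conversely, $\nabla\phi_M\in\partial_Ff$ at every point $(t,\gamma(t,M))$.

On $I_m$ we have $w<2^{-m-1}$. Thus $\beta(t_n,\mu)$ and $\beta_t(t_n,\mu)$ vanish for $\mu\notin I_n$. Put
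$$\gamma_n:=\int_{I_n}\frac{d\mu}{\mu^2\log^2\mu}=N_n^{-1+o(1)},\qquad \theta_n:=\int_{I_n}\frac{\mu^{p/2-2}}{\log\mu}\,d\mu=N_n^{p/2-1+o(1)}.$$
Here $\theta_n\le1$, with equality when $p=2$. The point $z_n:=(t_n,\gamma_n)$ equals $(t_n,\gamma(t_n,M))$ for all $M\ge N_{n+1}$. Furthermore,
$$f(z_n)=\int_{I_n}\frac{d\mu}{\mu\log^2\mu}\le e^{-n},\qquad \lim_{M\to\infty}\frac{\nabla\phi_M(z_n)}M=(-\theta_n,1).$$

(a) Suppose $f$ is $(1,\sigma)$-lower regular near $0$ below $\ell$. For large $n$, apply the defining inequality at $z_n$ with the subgradient $\nabla\phi_M(z_n)$ and the test point $v_n:=(t_n-2\gamma_n/\theta_n,0)$, which tends to $0$. Dividing by $M$ and letting $M\to\infty$ gives
$$\gamma_n=\langle(-\theta_n,1),v_n-z_n\rangle\le c'(3\gamma_n/\theta_n)^{1+\sigma}$$
with $c'$ independent of $n$. Comparing powers of $N_n$ yields $p(1+\sigma)/2\le1$.

(b) For $p=2$, the limits above show that $(-1,1)\in\partial_L^\infty f(0)$. As $0\in\partial_Ff(0)$, (2.1) gives $(-1,1)\in\partial_Cf(0)$. Also $0\in\partial_Ff(-t,0)$ for $t>0$. Hypomonotonicity for these two subgradients would give $\Omega(\sqrt2,t)\ge1$ for all small $t>0$, which is impossible. $\square$

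The first theorem shows that the two subdifferentials cannot differ when $p<1+s$. For $p=1$, their equality is in [9, Theorem 3.1] for Asplund spaces; see also [18, Theorem 11.16]. Step II of the proof uses repeated subdivision of chords, a familiar device for weakly convex sets (compare [20]).

**Theorem 3.1.** *Let $s>0$, $1\le p<1+s$ and $\sigma:=(1+s)/p-1$. Suppose that $f$ is $(p,s)$-lower regular on $U_\ell$ for an admissible $\partial f$. Then, for every $\bar x\in U_\ell$ and every $\ell'$ with $f(\bar x)<\ell'<\ell$, the function $f$ is $(1,\sigma)$-lower regular for $\partial_Cf$ near $\bar x$ below $\ell'$. In particular, $\partial_Ff=\partial_Cf$ on $U_\ell$.*

**Proof.** Lowering $\ell$ if necessary, assume it is finite, and fix $\ell''\in(\ell',\ell)$. Choose $R\in(0,1]$ and $H\ge1$ such that $B[\bar x,R]\subset U$ and $f\ge\ell-H$ on this ball. Let $c$ be the coefficient of lower regularity, and let $S:=\operatorname{epi}f$. Choose $C>0$ with
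$$C^p>2\cdot3^{1+s}c\,(3H)^{p-1}.$$
Then choose $\eta\in(0,R/8]$ such that $Cd^{1+\sigma}\le\min\{d,\ell-\ell''\}$ for $0\le d<2\eta$.

*Step I.* Let $(x_i,\alpha_i)\in S$ with $x_i\in B(\bar x,\eta)$ and $\alpha_i\le\ell''$, $i=0,1$. Put $d:=\|x_0-x_1\|$ and $\delta:=Cd^{1+\sigma}$. We claim that every convex combination $(v,\alpha)$ of these two points lies within distance $\delta$ of some point of $S$.

Suppose not. Then $d>0$ and $f>\alpha+\delta$ on $B[v,\delta]$. Set
$$L:=2H/\delta,\qquad k_\tau(z):=L(\|z-v\|-\tau)_+,\qquad \mu(\tau):=\inf_{B[v,3d]}(f+k_\tau).$$
The ball $B[v,3d]$ lies in $B[\bar x,R]$, so $\mu$ is finite and Lipschitz. We have $\mu(d)\le\min\{\alpha_0,\alpha_1\}\le\alpha$. We also have $\mu(\delta/2)\ge\alpha+\delta$, because $f+k_{\delta/2}\ge\ell\ge\alpha+\delta$ on $B[v,3d]\setminus B[v,\delta]$. Hence $\mu(\tau)=\alpha+\delta/2<\ell$ for some $\tau\in[\delta/2,d]$.

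Any $z\in B[v,3d]$ with $(f+k_\tau)(z)<\ell$ belongs to $U_\ell$ and satisfies $\|z-v\|\le\tau+\delta/2\le2d$. So Lemma 2.1 applies, and for large $n$ its points satisfy $z_n\in U_\ell\cap B[v,2d]$. Put $M_n:=\|z_n^*\|$. Taking the supremum in (2.2) over test points in $B[v,\tau]$ gives
$$\langle z_n^*,v-z_n\rangle\ge k_\tau(z_n)+\tau M_n-\varepsilon_n.$$
Write the lower regularity inequality at $z_n$ for $y=x_0$ and for $y=x_1$, and take the convex combination:
$$\begin{aligned}\alpha&\ge f(z_n)+\langle z_n^*,v-z_n\rangle-c(1+M_n)^p(3d)^{1+s}\\&\ge\alpha+\tfrac\delta2(1+M_n)-c(1+M_n)^p(3d)^{1+s}-o(1).\end{aligned}$$
Since $\limsup M_n\le L$ and $1+L\le3H/\delta$, it follows that $\delta/2\le c(3H/\delta)^{p-1}(3d)^{1+s}$. As $\delta^p=C^pd^{1+s}$, this contradicts the choice of $C$.

*Step II.* Put $C':=2^{3+\sigma}C/(1-2^{-\sigma})$. Choose $\eta'\in(0,\eta/4]$ such that $C'd^{1+\sigma}\le\min\{d,\ell''-\ell'\}$ for $0\le d<2\eta'$. Let $W:=B(\bar x,\eta')\times(-\infty,\ell')$.

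Take $P=(x,\alpha)$ and $Q=(y,\beta)$ in $S\cap W$, and put $d:=\|y-x\|$. Let $t_0=1$ and $t_{j+1}/t_j\in[1/4,1/2]$ for all $j$. We construct vectors $V_j$, starting from $V_0:=Q-P$, such that
$$Q_j:=P+t_jV_j\in S,\qquad \|V_{j+1}-V_j\|\le2^{3+\sigma}C\,2^{-j\sigma}d^{1+\sigma}. \tag{3.1}$$

If $V_0,\dots,V_j$ have been constructed, then $\|V_j-V_0\|\le C'd^{1+\sigma}$. Thus the $X$-component of $V_j$ has norm at most $2d$, and $Q_j\in B(\bar x,\eta)\times(-\infty,\ell'']$. Step I, applied to $P$ and $Q_j$, gives $Q_{j+1}\in S$ within distance $C(2t_jd)^{1+\sigma}$ of $P+t_{j+1}V_j$. Dividing by $t_{j+1}$ proves (3.1).

Every $t\in(0,1/2]$ occurs in such a sequence $(t_j)$. Consequently,
$$\operatorname{dist}\big(P+t(Q-P),S\big)\le C't\,\|y-x\|^{1+\sigma}\qquad(0<t\le1/2). \tag{3.2}$$

*Step III.* Take $t_j=2^{-j}$. By (3.1), $V_j$ converges to some $V$ with $\|V-(Q-P)\|\le C'd^{1+\sigma}$. We show that $V\in T^C(S,P)$.

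Let $P_n\to P$ in $S$ and $\tau_n\downarrow0$. Fix $j$ so large that $Q_j\in W$. For large $n$, apply (3.2) to $P_n$ and $Q_j$ with $t=\tau_n/t_j$. Since $(Q_j-P_n)/t_j\to V_j$, we obtain
$$\limsup_n\frac{\operatorname{dist}(P_n+\tau_nV,S)}{\tau_n}\le\|V-V_j\|+C'\frac{(2t_jd)^{1+\sigma}}{t_j}.$$
The right side tends to $0$ as $j\to\infty$, so $V\in T^C(S,P)$.

Now take $\alpha=f(x)$, $\beta=f(y)$ and $x^*\in\partial_Cf(x)$. From $\langle(x^*,-1),V\rangle\le0$ we get
$$\langle x^*,y-x\rangle-f(y)+f(x)\le C'(1+\|x^*\|)\|y-x\|^{1+\sigma}.$$
This is the first assertion. The second follows from Remark 3.1, as $\bar x\in U_\ell$ was arbitrary. $\square$

The characterization rests on two lemmas. As in [9], we apply Ekeland's principle to a convex perturbation of $f$. A single perturbation no longer suffices for the whole argument, so we first control the depth of $f$ on balls, one radius at a time.

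In both lemmas, $\partial f$ is admissible and $\Omega$-hypomonotone on $U_\ell$. We fix $x\in U_\ell$, $x^*\in\partial f(x)$, a number $a\ge\|x^*\|$, and a ball $B[x,R]\subset U$ on which $f$ is bounded below. We write
$$u(r):=f(x)-\inf_{B[x,r]}f,\qquad \Delta(z):=f(x)+\langle x^*,z-x\rangle-f(z).$$
A pair $(M,\rho)$ of positive numbers is called *$a$-good* if $\Omega(M,\rho)<M-a$.

**Lemma 3.1.** *(a) Let $0<r\le\rho\le R$ and $a<\lambda\le M$. If $u(r)\ge\lambda r$ and $\Omega(M,\rho)<\lambda-a$, then*
$$u(\rho)\ge u(r)+M(\rho-r).$$

*(b) Let $(M_i,\rho_i)$, $1\le i\le n$, be $a$-good with $\rho_i\le R$. If $u(r)\ge r\max_iM_i$ for some $r\in(0,\min_i\rho_i]$, then $u(R)$ is at least the area of $\bigcup_i(0,M_i)\times(0,\rho_i)$.*

**Proof.** (a) Choose $\lambda'<\lambda$ with $\Omega(M,\rho)<\lambda'-a$, and any $M'\in(\lambda',M)$. The function
$$k(z):=\lambda'\|z-x\|+(M'-\lambda')(\|z-x\|-r)_+$$
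is convex and $M'$-Lipschitz. We have
$$\mu:=\inf_{B[x,\rho]}(f+k)\le f(x)-u(r)+\lambda'r<f(x). \tag{3.3}$$

Suppose that some minimizing sequence stays in a smaller ball centered at $x$, and apply Lemma 2.1. For large $n$ we have $f(z_n)<f(x)<\ell$ and $\|z_n^*\|\le M$. Also $\liminf\|z_n-x\|>0$, by lower semicontinuity and $(f+k)(x)>\mu$. Inequality (2.2) with $v=x$ gives
$$\langle z_n^*-x^*,z_n-x\rangle\le-(\lambda'-a)\|z_n-x\|+\varepsilon_n.$$
This contradicts hypomonotonicity, since $\Omega(M,\rho)<\lambda'-a$.

So every minimizing sequence $(w_n)$ satisfies $\|w_n-x\|\to\rho$. Therefore
$$\mu\ge f(x)-u(\rho)+\lambda'r+M'(\rho-r).$$
Compare with (3.3) and let $M'\uparrow M$.

(b) Discarding rectangles contained in others, assume $M_1>\dots>M_n$ and $\rho_1<\dots<\rho_n$. Put $\rho_0:=0$. Part (a) with $\lambda=M=M_1$ gives $u(\rho_1)\ge M_1\rho_1$.

If $u(\rho_i)\ge\sum_{j\le i}M_j(\rho_j-\rho_{j-1})$ with $i<n$, then $u(\rho_i)\ge M_{i+1}\rho_i$. Part (a) with $\lambda=M=M_{i+1}$ then gives the same estimate for $i+1$. For $i=n$ the sum is the stated area, and $u(R)\ge u(\rho_n)$. $\square$

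**Lemma 3.2.** *Let $b>0$ and $0<\rho\le R$. Suppose that $\Delta(z)\le b\|z-x\|$ for all $z\in B[x,\rho]\cap U_\ell$. Then every $y\in U_\ell$ with $0<r:=\|y-x\|<\rho$ satisfies*
$$\Delta(y)\le r\,\Omega\Big(\|x^*\|+\frac{2b\rho}{\rho-r},\ \rho\Big).$$

**Proof.** We may assume $\Delta(y)>0$. Let $0<\lambda<\Delta(y)/r$, so that $\lambda<b$. Put $K:=b\rho/(\rho-r)$ and $\psi(t):=\lambda t+K(t-r)_+$. Define
$$k(z):=\max\big\{-\ell,\ \psi(\|z-x\|)-f(x)-\langle x^*,z-x\rangle\big\},$$
omitting the first entry if $\ell=+\infty$. This function is convex, with a Lipschitz constant smaller than $\|x^*\|+2K$.

The inequality $(f+k)(z)<0$ means that $f(z)<\ell$ and $\psi(\|z-x\|)<\Delta(z)$. It holds at $y$, whereas $(f+k)(x)=0$. If it holds at $z\in B[x,\rho]$, then $K(\|z-x\|-r)_+<(b-\lambda)\rho$, and hence
$$\|z-x\|\le r+(1-\lambda/b)(\rho-r)<\rho.$$

Thus Lemma 2.1 applies on $B[x,\rho]$ with $\mu<0$. For large $n$ we have $z_n\in U_\ell$ and $\|z_n^*\|\le\|x^*\|+2K$. As before, $\liminf\|z_n-x\|>0$. Since $k(x)=-f(x)$, inequality (2.2) with $v=x$ yields
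$$\langle z_n^*-x^*,z_n-x\rangle\le-\lambda\|z_n-x\|+\varepsilon_n.$$
Hypomonotonicity gives $\lambda\le\Omega(\|x^*\|+2K,\rho)$. Let $\lambda\uparrow\Delta(y)/r$. $\square$

**Theorem 3.2.** *Let $s>0$ and $0\le p\le1+s$. Let $f$ be finite at a point $\bar x$ of a Banach space and lower semicontinuous near $\bar x$, and let $\partial f$ be admissible. Let $f(\bar x)<\ell\le+\infty$, with $\ell$ finite if $p>1$. The following are equivalent:*

*(a) $f$ is $(p,s)$-lower regular for $\partial f$ near $\bar x$ below $\ell$;*

*(b) $\partial f$ is $(p,s)$-hypomonotone near $\bar x$ below $\ell$.*

*If $p<1+s$, these properties hold for one admissible subdifferential if and only if they hold for all of them. In particular, for $p<1+s$ and $X$ Asplund, $\partial_Cf$, $\partial_Lf$ and $\partial_Ff$ give the same condition.*

**Proof.** Remark 3.1 gives (a)$\Rightarrow$(b). Assume (b) on $U_\ell$, with $\Omega(M,r)=c(1+M)^pr^s$. Choose $R\in(0,1]$ such that $B[\bar x,2R]\subset U$ and $f\ge f(\bar x)-1$ on this ball. Put $\nu:=(p-1)_+/s\in[0,1]$, and choose $\kappa\in(0,R]$ with $c2^p\kappa^s<1/2$.

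Fix $x\in B(\bar x,\kappa/8)\cap U_\ell$ and $x^*\in\partial f(x)$. Put $a:=\|x^*\|$ and $A:=1+a$. If $M\ge2A$ and $0<\rho\le\kappa M^{-\nu}$, then
$$\Omega(M,\rho)\le c2^p\kappa^sM<M/2<M-a,$$
so $(M,\rho)$ is $a$-good. We claim that there are $K,\delta>0$, independent of $(x,x^*)$, such that
$$u(r)<KAr\quad\text{for }0<r\le\delta A^{-\nu}. \tag{3.4}$$

If $p\le1$, then $\nu=0$, and we take $K:=3/\kappa$ and $\delta:=\kappa/2$. Suppose (3.4) fails at some $r$. Apply Lemma 3.1(a) with $\lambda=M=KA$, first from $r$ to $\kappa/2$ and then from $\kappa/2$ to $\kappa$. This gives $u(\kappa)-u(\kappa/2)\ge3/2$. But $\bar x\in B[x,\kappa/2]$, so this difference is at most $1$.

If $p>1$, then $u(R)\le H:=\ell-f(\bar x)+1$. Take an integer $n\ge2H/\kappa$. Since $\nu\le1$, the pairs
$$M_i:=2^iA,\qquad \rho_i:=2^{-i}\kappa A^{-\nu}\qquad(1\le i\le n)$$
are $a$-good. The union of their rectangles has area $(n+1)\kappa A^{1-\nu}/2>H$. Lemma 3.1(b) gives (3.4) with $K:=2^n$ and $\delta:=2^{-n}\kappa$.

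By (3.4), $\Delta(z)\le(K+1)A\|z-x\|$ on $B[x,\delta A^{-\nu}]$. Let $y\in B(\bar x,\kappa/8)\cap U_\ell$ with $r:=\|y-x\|>0$. If $r\le\delta A^{-\nu}/2$, Lemma 3.2 with $\rho=2r$ gives
$$\Delta(y)\le c\,2^s(4K+5)^pA^pr^{1+s}.$$
When $p\le1$, this covers every such $y$. When $p>1$ and $r>\delta A^{-\nu}/2$, we have $Ar\ge\delta/2$ and $A^{p-1}r^s\ge(\delta/2)^s$. Hence
$$\Delta(y)\le H+Ar\le(1+2H/\delta)(2/\delta)^sA^pr^{1+s}.$$
This proves (a).

Finally, let $p<1+s$ and let (a) hold on $U_\ell$. Theorem 3.1, with $\max\{p,1\}$ in place of $p$, gives $\partial_Ff=\partial_Cf$ on $U_\ell$. All admissible subdifferentials then agree on $U_\ell$. $\square$

**Remark 3.2.** For every $p>1$ and $s>0$, the theorem fails with $\ell=+\infty$. On $\mathbb R^2$ put $f(0,0):=0$ and
$$f(t,1/n):=2^nt+2^{n^2}\qquad(|t|\le1,\ n\ge2),$$
with $f:=+\infty$ elsewhere. Each sublevel set meets only finitely many of these segments, so $f$ is lower semicontinuous. For $|t|<1$, we have $\partial_Cf(t,1/n)=\{2^n\}\times\mathbb R$.

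Consider two distinct points of the domain near $0$, with Clarke subgradients of larger norm $M$. If they lie on the same segment, the left side of (1.2) vanishes. Otherwise, let $n$ be the least index of a segment containing one of them. Their distance $r$ is at least $1/(n(n+1))$, and $M\ge2^n$. Thus $M^{p-1}r^s$ is bounded below by a positive constant. Since the left side of (1.2) is at least $-2Mr$, inequality (1.2) holds.

However, (1.1) with $x=(0,1/n)$, $x^*=(2^n,0)$ and $y=0$ would give $2^{n^2}\le c(1+2^n)^p$ for all large $n$. $\square$

**Remark 3.3.** For $0<s\le1$, the last assertion of Theorem 3.2 fails at $p=1+s$. Take the function of Proposition 3.1 with $p=2$. With $q:=(1+M)r$, its Fréchet subdifferential has hypomonotonicity error at most a constant times $\min\{q,q^2\}\le q^{1+s}$. So it is $(1+s,s)$-hypomonotone, while the Clarke subdifferential is not. For $s>1$ and $p=1+s$, we do not decide whether the choice of subdifferential matters.

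Proposition 3.1(a) also shows that the exponent $\sigma$ in Theorem 3.1 is optimal for $s=1$ and $1<p<2$. $\square$

## 4 $\Omega$-Lower regular functions

Lemma 3.1(b) bounds the depth of $f$ from below by an area, and this area decides the general case. For $a\ge0$, consider the open set
$$E_a:=\bigcup\big\{(0,M)\times(0,r):\ M>0,\ 0<r\le1,\ \Omega(M,r)<M-a\big\}.$$
We say that $\Omega$ satisfies *condition* (N) if $E_a$ has infinite area for every $a\ge0$.

**Theorem 4.1.** *For an error function $\Omega$, the following are equivalent.*

*(a) $\Omega$ satisfies* (N).

*(b) Let $f$ be a function on any Banach space, lower semicontinuous near $\bar x$, with $f(\bar x)<\ell<+\infty$. Suppose that an admissible $\partial f$ is $\Omega$-hypomonotone near $\bar x$ below $\ell$. Then $\bar x$ has a neighborhood $U'$ such that, for all $a,\varepsilon>0$, there is $\delta>0$ with*
$$f(y)\ge f(x)+\langle x^*,y-x\rangle-\Omega\big(\|x^*\|+\varepsilon,(1+\varepsilon)\|y-x\|\big)\|y-x\| \tag{4.1}$$
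*whenever $x,y\in U'_\ell$, $x^*\in\partial f(x)$, $\|x^*\|\le a$ and $\|y-x\|\le\delta$.*

*(c) Under the assumptions of (b), $f$ is always $\Omega'$-lower regular near $\bar x$ below $\ell$ for some error function $\Omega'$.*

*If* (N) *fails, there is a counterexample to (c) on $\mathbb R$ which works for every $\ell>f(\bar x)$ and for each of $\partial_F$, $\partial_L$ and $\partial_C$.*

**Proof.** (a)$\Rightarrow$(b). Let hypomonotonicity hold on $U_\ell$. Choose $R\in(0,1]$ and $H>0$ such that $B[\bar x,2R]\subset U$ and $f\ge\ell-H$ on this ball. Put $U':=B(\bar x,R)$ and fix $a>0$.

If $(M,r)$ is $a$-good, so is $(M,Rr)$. By (N), the set $E_a$ contains compact subsets of arbitrarily large area, and each is covered by finitely many of the defining rectangles. Hence there are finitely many $a$-good pairs $(M_i,\rho_i)$ with $\rho_i\le R$ whose rectangles cover an area greater than $H$. Put $M:=\max\{a+1,\max_iM_i\}$. Choose $\delta_1>0$ with $2\delta_1\le\min_i\rho_i$ and $\Omega(2M,2\delta_1)<1$.

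Let $x\in U'_\ell$ and $x^*\in\partial f(x)$ with $\|x^*\|\le a$. Then $u(R)\le H$. Suppose that $u(r)\ge(a+1)r$ for some $r\in(0,\delta_1]$. Lemma 3.1(a), with $\lambda=a+1$, $\rho=2r$ and $2M$ in place of $M$, gives $u(2r)\ge2Mr$. Lemma 3.1(b) then gives $u(R)>H$, a contradiction. Consequently, $\Delta(z)\le(2a+1)\|z-x\|$ on $B[x,\delta_1]$.

Lemma 3.2 with $\rho=2r$ now shows that
$$\Delta(z)\le r\,\Omega(9a+4,2r)\quad\text{for }z\in U_\ell,\ r=\|z-x\|\le\delta_1/2.$$
We may assume $\varepsilon\le1$. Choose $\delta\in(0,\delta_1/4]$ with $\Omega(9a+4,4\delta)\le\varepsilon^2/4$. Then $\Delta(z)\le\frac{\varepsilon^2}4\|z-x\|$ on $B[x,2\delta]\cap U_\ell$. For $0<r=\|y-x\|\le\delta$, apply Lemma 3.2 again, with $b=\varepsilon^2/4$ and $\rho=(1+\varepsilon)r$. Since $2b\rho/(\rho-r)\le\varepsilon$, this gives (4.1).

(b)$\Rightarrow$(c). Shrink $U'$ so that it is open and $f\ge\ell-H$ on it for some $H>0$. Let $\Omega'(M,r)$ be the supremum of $0$ and of all quotients
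$$\frac{f(x)+\langle x^*,y-x\rangle-f(y)}{\|y-x\|}$$
with $x,y\in U'_\ell$, $x^*\in\partial f(x)$, $\|x^*\|\le M$ and $0<\|y-x\|\le r$. Take $\delta$ from (b), with $a=M+1$ and $\varepsilon=1$. Such a quotient is at most $\Omega(M+1,2\|y-x\|)$ if $\|y-x\|\le\delta$, and at most $M+H/\delta$ otherwise. Thus $\Omega'$ is an error function, and $f$ is $\Omega'$-lower regular on $U'_\ell$.

(c)$\Rightarrow$(a). Suppose that $E_a$ has finite area for some $a\ge0$. For $0<t\le1$, put
$$m(t):=\sup\big(\{0\}\cup\{M>0:\Omega(M,t)<M-a\}\big).$$
This function is nonincreasing. The section of $E_a$ at height $t<1$ has length $m(t+)$. Hence $m$ is integrable, and therefore finite. The function
$$g(t):=a+t^{-1/2}+2\int_{1/2}^1m(t\tau)\,d\tau$$
is continuous, nonincreasing and integrable on $(0,1]$, and $g>\max\{a,m\}$.

Choose $1=t_1>t_2>\dots\to0$ with $\int_0^{t_n}g\le2^{-n}$ for $n\ge2$. Set $h(t):=g(t-t_{n+1})$ on $(t_{n+1},t_n)$. Then $h$ is integrable, and $h(t)\ge t^{-1/2}$. Define
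$$f(t):=-\int_0^th(\tau)\,d\tau-\sum_{n:\,t_n\le t}2^{-n}\quad\text{for }t\in[0,1],$$
and $f:=+\infty$ elsewhere. On $[0,1]$ this function is nonincreasing and right-continuous. So $f$ is lower semicontinuous, with $f(0)=0$.

On each $(t_{n+1},t_n)$, the function $f$ is convex and $C^1$, with $f'=-h$. At $0$ and at each $t_n$ with $n\ge2$, its right derivative is $-\infty$, so the Fréchet subdifferential is empty. Moreover, $f'(t)\to-\infty$ when $t$ tends to such a point and $f(t)$ tends to the value at that point. Hence $\partial_Lf$ is empty there, and so is $\partial_Cf$ by (2.1). Thus the three subdifferentials agree on $(-1,1)$.

We check hypomonotonicity for $t'<t$. If both points lie in the same interval, then $f'(t)\ge f'(t')$. Otherwise $t'<t_{n+1}<t<t_n$ for some $n$. Since $M:=h(t)>m(t-t_{n+1})$, we have
$$f'(t)-f'(t')\ge-(M-a)\ge-\Omega(M,t-t_{n+1})\ge-\Omega(M,t-t').$$
So the subdifferential is $\Omega$-hypomonotone near $0$ below every $\ell>0$.

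Finally, fix $n\ge2$ and let $x\uparrow t_n$. The derivatives $f'(x)$ stay bounded. Lower regularity with any error function, tested at $y=t_n$, would give $f(t_n)\ge f(t_n-)$. But $f(t_n)=f(t_n-)-2^{-n}$. Since $t_n\to0$ and $f\le0$ on its domain, (c) fails at $\bar x=0$ for every $\ell>0$. $\square$

**Corollary 4.1.** *Let $s>0$, let $\Phi:[0,+\infty)\to(0,+\infty)$ be nondecreasing, and let $\Omega(M,r)=\Phi(M)r^s$. Then the assertions of Theorem 4.1 hold if and only if (1.3) holds. In particular, for every $p>1+s$ and every $c'>0$, inequality (1.2) does not imply local lower regularity with any error function, even on $\mathbb R$.*

**Proof.** The section of $E_a$ at $M>0$ has length
$$\min\Big\{1,\ \sup_{t>M}\big((t-a)_+/\Phi(t)\big)^{1/s}\Big\}.$$
For $M\ge2a$, this is comparable to $\min\{1,\chi(M)\}$, where $\chi(M):=\sup_{t>M}(t/\Phi(t))^{1/s}$. The nonincreasing function $\chi$ is either bounded or identically $+\infty$. In both cases (N) is equivalent to $\int_1^\infty\chi=+\infty$.

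For $\Phi(M)=c'(1+M)^p$ with $p>1$, the function $\chi(M)$ is comparable to $M^{-(p-1)/s}$ on $[1,+\infty)$. This is integrable exactly when $p>1+s$. $\square$

**Remark 4.1.** The criterion reaches beyond powers. For $\Phi(M)=(1+M)^{1+s}\log^q(e+M)$ with $q\ge0$, it holds exactly when $q\le s$.

Condition (N) also holds for $\Omega(M,r)=c(1+M)\omega(r)$ with any nondecreasing modulus $\omega$ such that $\omega(0+)=0$, the setting suggested in a remark of [9]. Indeed, once $c\,\omega(r)<1$, the pair $(M,r)$ is $a$-good for all large $M$. $\square$

## References

[1] F. Bernard, L. Thibault, Prox-regular functions in Hilbert spaces, J. Math. Anal. Appl. 303 (2005), 1–14.

[2] F.H. Clarke, Optimization and Nonsmooth Analysis, Wiley, New York, 1983.

[3] R. Correa, A. Jofré, L. Thibault, Characterization of lower semicontinuous convex functions, Proc. Amer. Math. Soc. 116 (1992), 67–72.

[4] M. Degiovanni, A. Marino, M. Tosques, Evolution equations with lack of convexity, Nonlinear Anal. 9 (1985), 1401–1443.

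[5] I. Ekeland, On the variational principle, J. Math. Anal. Appl. 47 (1974), 324–353.

[6] M. Ivanov, M. Konstantinov, N. Zlateva, Subdifferential determination of a primal lower regular function on a Banach space, arXiv:2502.13466 (2025).

[7] M. Ivanov, N. Zlateva, On primal lower nice property, C.R. Acad. Bulgare Sci. 54 (2001), 5–10.

[8] M. Ivanov, N. Zlateva, Subdifferential characterization of primal lower nice functions on smooth Banach spaces, C.R. Acad. Bulgare Sci. 57 (2004), 13–18.

[9] I. Kecis, L. Thibault, Subdifferential characterization of s-lower regular functions, manuscript of February 8, 2014.

[10] P.D. Khanh, V.V.H. Khoa, B.S. Mordukhovich, V.T. Phat, Variational and strong variational convexity in infinite-dimensional variational analysis, arXiv:2309.13779 (2023).

[11] A.B. Levy, R.A. Poliquin, L. Thibault, Partial extensions of Attouch's theorem with applications to proto-derivatives of subgradient mappings, Trans. Amer. Math. Soc. 347 (1995), 1269–1294.

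[12] B.S. Mordukhovich, Variational Analysis and Generalized Differentiation I, Springer, Berlin, 2006.

[13] M. Nagumo, Über die Differentialgleichung $y''=f(x,y,y')$, Proc. Phys.-Math. Soc. Japan 19 (1937), 861–866.

[14] R.A. Poliquin, Subgradient monotonicity and convex functions, Nonlinear Anal. 14 (1990), 305–317.

[15] R.A. Poliquin, Integration of subdifferentials of nonconvex functions, Nonlinear Anal. 17 (1991), 385–398.

[16] R.A. Poliquin, R.T. Rockafellar, Prox-regular functions in variational analysis, Trans. Amer. Math. Soc. 348 (1996), 1805–1838.

[17] R.T. Rockafellar, Variational convexity and prox-regularity, J. Convex Anal. 33 (2026), 1049–1060.

[18] L. Thibault, Unilateral Variational Analysis in Banach Spaces, World Scientific, 2023.

[19] L. Thibault, D. Zagrodny, Integration of subdifferentials of lower semicontinuous functions on Banach spaces, J. Math. Anal. Appl. 189 (1995), 33–58.

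[20] J.-P. Vial, Strong and weak convexity of sets and functions, Math. Oper. Res. 8 (1983), 231–259.
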